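# The Limits of Mixing Activations: Exponential Lower Bounds for Gaussian Processes from Shallow Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the Gaussian process (GP) limit of a shallow Bayesian neural network can gain from mixed activations and general priors. Test inputs are uniform on $[-1/2,1/2]^I$, and our main target is $\cos\|\mathbf x\|^2$. Suppose that the output and noise variances are fitted under inverse-gamma priors, by MAP estimation or by full Bayesian inference. Then every shallow limit with finite average prior variance needs $e^{\Omega(I)}$ observations to improve by a constant on the zero forecast in mean expected squared error, that is, squared error plus predictive variance. The activations, mixture weights and hidden-layer priors are otherwise arbitrary, as is the design. For isotropic Gaussian input weights and an i.i.d. uniform design, we also bound the error of the posterior mean alone, however the kernel is selected. The exponential order is sharp. In contrast, a limit with two hidden layers and specially chosen activations needs a number of observations independent of $I$. The main tool is a dichotomy: a product $g(x_1)\cdots g(x_I)$ is either a ridge function or has exponentially small correlation with every sum of subexponentially many ridge functions, whatever their size.

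## 1 Introduction

Wide Bayesian neural networks (BNNs) converge to Gaussian processes, for which prediction and uncertainty quantification are explicit. The architecture and the priors then act only through a covariance function, so the model is improved by enlarging the family of covariances that it can produce.

Araújo and Gonçalves (2026) enlarge this family in two ways while keeping one hidden layer. Their convergence theorem admits non-Gaussian priors, and their block construction turns several activations into a convex mixture of kernels. They fit a two-component mixture by maximum a posteriori (MAP) estimation, using uniform and stratified designs on a centered cube. They assess accuracy and uncertainty together through the mean expected squared error (MESE).

One could go further by adding components, learning the activations, changing the priors, optimizing the design or integrating over the hyperparameters. We show that there are simple targets on which all these improvements, taken together, leave the sample size exponential in the dimension.

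First, we classify the product functions that can correlate with a short sum of ridge functions on the cube (Theorem 3.1). Second, we deduce a deterministic MESE lower bound for all shallow limits and all datasets, and apply it to MAP and fully Bayesian prediction (Theorem 3.2 and Corollary 3.3). Third, for Gaussian input weights and a uniform random design, we remove the predictive variance from the bound (Theorem 3.4). Finally, two constructions show that the exponential order is correct and that a second hidden layer removes the obstruction for $\cos\|\mathbf x\|^2$ (Propositions 4.1 and 4.2).

Section 2 defines the model, Section 3 states the lower bounds and Section 4 gives the constructions. Section 5 discusses limitations. Complete proofs are in Appendix A.

### 1.1 Background and Related Work

The GP limit is due to Neal (1996), and Lee et al. (2018) describe its deep version. Pearce et al. (2019) build BNNs whose limits combine kernels. On a sphere, one hidden layer with a suitable activation reproduces the kernel of any deep fully connected network (Daniely, Frostig and Singer, 2016; Simon, Anand and DeWeese, 2022). Bietti and Bach (2021) obtain a related equivalence for ReLU networks. Our results show that on the cube the two classes can differ exponentially in sample size.

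Lower bounds for rotation-invariant kernel regression take the form of polynomial barriers. Ghorbani et al. (2021) treat the sphere. Donhauser, Wu and Yang (2021) and Kaushik, Romberg and Muthukumar (2025) treat unnormalized inputs, with a fixed kernel function and polynomially many observations. Theorem 3.4 borrows from this literature the idea that high-degree terms act as a nugget. It holds for all activations at once and up to exponentially many observations. Theorem 3.2 needs no invariance at all. Dimension arguments (Kamath, Montasser and Srebro, 2020) cannot give these results, because our target is a single function and the kernel may be tailored to it.

The closest results are depth separations for finite networks. Eldan and Shamir (2016) and Venturi et al. (2022) allow unrestricted weights, using input densities on $\mathbb R^I$ designed for a Fourier argument. Daniely (2017) and Safran, Reichman and Valiant (2024) work on bounded domains with exponentially bounded weights. Bortolotto, Ganacim and Oliveira (2026) treat radial functions under the Gaussian measure, and Safran (2026) proves a depth hierarchy for ReLU networks. Parkinson et al. (2024) separate the sample complexities of norm-controlled ReLU networks of depths two and three.

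We know of no earlier exponential bound for the uniform measure on the cube that leaves both weights and activations unrestricted. This freedom matters here. The prior variance of a fitted GP can be arbitrarily large relative to its nugget, and its posterior mean can then involve arbitrarily large cancellations between neurons.

Two further ideas are borrowed. Theorem 3.1 uses a windowed version of the matrix of partial derivatives (Nisan and Wigderson, 1997). The passage from a GP to a finite network follows the recombination method of kernel quadrature (Hayakawa, Oberhauser and Lyons, 2022).

## 2 Shallow limits and their predictive error

Let $J=[-1/2,1/2]$ and let $\mu$ be the uniform distribution on $J^I$. For functions on the cube, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Vectors carry the Euclidean norm. A *ridge function* has the form $\mathbf x\mapsto h(\mathbf u^\top\mathbf x)$, with $h$ measurable and $\mathbf u\in\mathbb R^I$.

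### 2.1 Model: arbitrary mixtures and priors

**Definition 2.1.** A kernel $K$ on $J^I$ is *shallow* if
$$K(\mathbf x,\mathbf x')=\mathbb E[\gamma(\mathbf x)\gamma(\mathbf x')]$$
for a jointly measurable, real, random ridge function $\gamma$, and $K(\mathbf x,\mathbf x)$ is finite everywhere and $\mu$-integrable. It has *Gaussian weights* if $\gamma(\mathbf x)=h_\zeta(\mathbf u^\top\mathbf x)$, where $\mathbf u\sim\mathcal N(0,\mathrm{Id})$ is independent of the random index $\zeta$.

Subject to these finiteness conditions, the definition covers every mixed kernel
$$K(\mathbf x,\mathbf x')=\sigma_b^2+\sigma_v^2\sum_m w_m\,\mathbb E\big[h_m(a+\mathbf u^\top\mathbf x)\,h_m(a+\mathbf u^\top\mathbf x')\big],\tag{1}$$
with any joint prior on $(a,\mathbf u)$. Indeed, let $\gamma\equiv\sqrt2\sigma_b$ with probability $1/2$. Otherwise draw $m$ from $(w_m)$ and let $\gamma=\sqrt2\sigma_vh_m(a+\mathbf u^\top\mathbf x)$.

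If $\mathbf u\sim\mathcal N(0,\sigma_u^2\mathrm{Id})$ is independent of $a$, then (1) has Gaussian weights, since $m$, $a$ and $\sigma_u$ can be absorbed in $h_\zeta$. This includes the kernel $K_{\rm mix}$ of Araújo and Gonçalves (2026).

### 2.2 Prediction and error measures

Consider inputs $\mathbf x_1,\dots,\mathbf x_n\in J^I$, responses $\mathbf y\in\mathbb R^n$ and a nugget $\sigma_\epsilon^2\ge0$. Let $\mathbf K$ be the Gram matrix. We assume throughout that $\widetilde{\mathbf K}=\mathbf K+\sigma_\epsilon^2\mathrm{Id}$ is invertible. With $\mathbf k(\mathbf x)=(K(\mathbf x,\mathbf x_p))_{p\le n}$, the posterior mean and latent variance are
$$\hat f(\mathbf x)=\mathbf k(\mathbf x)^\top\widetilde{\mathbf K}^{-1}\mathbf y,\qquad v(\mathbf x)=K(\mathbf x,\mathbf x)-\mathbf k(\mathbf x)^\top\widetilde{\mathbf K}^{-1}\mathbf k(\mathbf x).$$
For a target $f$, define
$$\bar v=\int v\,d\mu,\qquad \mathrm{MSE}=\|\hat f-f\|^2,\qquad \mathrm{MESE}=\mathrm{MSE}+\bar v,\qquad Q=\mathbf y^\top\widetilde{\mathbf K}^{-1}\mathbf y .$$

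The population version of the score of Araújo and Gonçalves also adds the nugget and the test noise variance, so our lower bounds apply to it. The zero forecast, issued with zero variance, has $\mathrm{MESE}=\|f\|^2$.

The quantity $Q$ is the quadratic term of the log-likelihood. Multiplying $K$ and $\sigma_\epsilon^2$ by a common constant leaves $\hat f$ and $Q\bar v$ unchanged.

### 2.3 Product targets

Call $g\in L^2(J;\mathbb C)$ *admissible* if $\int_J|g|^2=1$ and $g$ is not almost everywhere equal to $Ce^{\tau x}$ for any $C,\tau\in\mathbb C$. Put
$$G(\mathbf x)=\prod_{j=1}^Ig(x_j),\qquad f=\operatorname{Re}G.$$
For an excluded $g$, the product $C^Ie^{\tau\sum_jx_j}$ is a single ridge function.

Our main example is $g(x)=e^{\mathrm ix^2}$, which gives
$$f_\star(\mathbf x)=\cos\|\mathbf x\|^2,\qquad \|f_\star\|^2=\tfrac12+\tfrac12\operatorname{Re}\Big(\int_Je^{2\mathrm ix^2}dx\Big)^I\longrightarrow\tfrac12 .$$

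## 3 Lower bounds for shallow limits

### 3.1 Products against sums of ridge functions

**Theorem 3.1 (Correlation bound).** For every admissible $g$ there is $q=q(g)\in(0,1)$ with the following property. For all $I,N\ge1$ and every sum $F$ of $N$ ridge functions in $L^2(\mu)$,
$$|\langle F,G\rangle|^2\le N(I+1)\,q^I\,\|F\|^2 .$$

Only the norm of the sum appears on the right. The individual ridge functions may be arbitrarily large.

**Proof idea.** We embed $L^2(\mu)$ isometrically in a space of matrix-valued functions. Every ridge function becomes a family of matrices of rank at most $I+1$. The product $G$ becomes a family of Kronecker products, whose operator norms are exponentially small in mean square. See Appendix A.1.

### 3.2 General priors and arbitrary designs

**Theorem 3.2 (Lower bound for all shallow limits).** Let $g$ be admissible, $f=\operatorname{Re}G$ and $\varepsilon^2=(n+3)(I+1)q^I$. For every shallow kernel, nugget, design of size $n$ and response vector,
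$$\mathrm{MSE}\ge\|f\|^2-\varepsilon^2-4\varepsilon\sqrt{Q\bar v},\tag{2}$$
$$\mathrm{MESE}\ge\|f\|^2-(1+4Q)\,\varepsilon^2.\tag{3}$$

These inequalities are deterministic, so the kernel and the design may be chosen with knowledge of the responses and of $f$. When $n$ and $Q$ are subexponential, (2) says that the posterior mean can improve on zero by a constant only if the GP reports an exponentially large average variance.

**Proof idea.** Some network with $n+3$ neurons lies within $2\sqrt{Q\bar v}$ of $\hat f$ and has the same inner product with $f$. We have no control of its weights, but Theorem 3.1 needs none. See Appendix A.2, which also covers the projected-process form of the Nyström approximation.

### 3.3 MAP and fully Bayesian prediction

Fitting the overall scale controls $Q$ automatically. As in Araújo and Gonçalves (2026), give $\sigma_b^2$, $\sigma_v^2$ and $\sigma_\epsilon^2$ independent inverse-gamma priors. Let $A$ be the sum of their three shape parameters.

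**Corollary 3.3.** Let $f$ be as in Theorem 3.2, and consider shallow kernels of the form (1). Suppose that prediction uses either of the following procedures.

- **(a) MAP.** The three variances are at a stationary point of the MAP objective. The other ingredients of (1) are chosen in any way.
- **(b) Full Bayes.** The posterior predictive distribution is used, under any proper hyperprior on the other ingredients that is independent of the three variances.

Then, for every dataset of size $n$,
$$\mathrm{MESE}\ge\|f\|^2-(4n+8A+25)(n+3)(I+1)\,q^I .$$
In particular, for $f=f_\star$, fixed $A$ and $n\le q^{-I/3}$, we have $\mathrm{MESE}\ge1/2-o(1)$.

In case (b), MESE is the expected squared $L^2(\mu)$ distance from $f$ under the latent posterior. It equals the posterior average of the MESE of Section 2.2. The proof is in Appendix A.3.

### 3.4 Gaussian weights and the posterior mean

**Theorem 3.4 (Lower bound for the mean alone).** There are absolute constants $c>0$ and $I_0$ such that the following holds. Let $I\ge I_0$ and $n\le e^{cI}$, and draw $\mathbf x_1,\dots,\mathbf x_n$ independently from $\mu$. With probability at least $1-e^{-cI}$, simultaneously for all shallow kernels with Gaussian weights, all nuggets and all $\mathbf y\in\mathbb R^n$,
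$$\|\hat f-f_\star\|^2\ge\|f_\star\|^2-e^{-cI}(1+\|\mathbf y\|).$$

For responses with $\|\mathbf y\|=O(\sqrt n)$, the right side tends to $1/2$. Thus even an oracle that selects the activations and hyperparameters by their test error cannot improve on the zero forecast by a constant.

**Proof idea.** One quantity, the Hermite tail of the activations, plays two roles. It bounds the non-polynomial part of the kernel, and it creates an implicit nugget that shrinks the fit. The two effects cancel, so $\hat f$ is close to a polynomial on most of the cube, uniformly over activations. See Appendix A.4.

## 4 Sharpness and the role of depth

In this section the target is $f_\star$. The *standard experiment* has i.i.d. inputs from $\mu$, responses $y_p=f_\star(\mathbf x_p)+e_p$ with independent $\mathcal N(0,\sigma^2)$ errors, and nugget $\sigma_\epsilon^2=\sigma^2>0$.

### 4.1 A shallow kernel of the optimal exponential order

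**Proposition 4.1.** Let $K$ be the shallow kernel with $\gamma(\mathbf x)=h(\mathbf u^\top\mathbf x)$, where $h(z)=\cos z\cosh z$ and $\mathbf u\sim\mathcal N(0,\mathrm{Id})$.

- **(a)** One noiseless observation at the origin, with zero nugget, gives $\hat f=f_\star$ and $Q=1$.
- **(b)** In the standard experiment, $\mathbb EQ\le n+1$ and
$$\mathbb E\,\mathrm{MESE}\le2\cdot4^{-11I}+2\cdot33^I(e^{I/2}+\sigma^2)/n .$$

Part (a) shows that the variance term cannot be dropped from Theorem 3.2, and that Theorem 3.4 cannot hold for every design. Part (b) shows that $60^I$ observations suffice for fixed $\sigma^2$, so the order $e^{\Theta(I)}$ is correct.

### 4.2 Two hidden layers

Consider the usual limit kernel of a network with two hidden layers and no biases (Lee et al., 2018):
$$K_1(\mathbf x,\mathbf x')=\mathbb E[h_1(\mathbf u^\top\mathbf x)h_1(\mathbf u^\top\mathbf x')],\qquad K_2(\mathbf x,\mathbf x')=\mathbb E[h_2(Z(\mathbf x))h_2(Z(\mathbf x'))],$$
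where $Z\sim\mathcal{GP}(0,K_1)$.

**Proposition 4.2.** For every $\eta\in(0,1]$ there are $\sigma_u^2>0$ and a bounded activation $h_2$, both independent of $I$, with the following property. Take $h_1=\exp$ and $\mathbf u\sim\mathcal N(0,\sigma_u^2\mathrm{Id})$. For all $I$ above an absolute constant, the GP with kernel $K_2$ satisfies, in the standard experiment, $\mathbb EQ\le n+1$ and
$$\mathbb E\,\mathrm{MESE}\le18\eta+8\sigma^2/n+4e^{-n/32}.$$

**Proof idea.** The first layer stores $\|\mathbf x\|^2$ in the logarithm of the variance of $Z(\mathbf x)$, and the second layer reads it. Both propositions are proved in Appendix A.5.

## 5 Conclusion

Mixed activations and general priors enlarge the class of shallow GP limits, but every member is still built from ridge functions. On the cube, this forces an exponential sample size for $\cos\|\mathbf x\|^2$ under the MESE criterion and the fitting procedures of Corollary 3.3. The obstruction comes from having one hidden layer, since a GP limit with two hidden layers avoids it.

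The results have limitations. The constants are not optimized, and we make no numerical claim at the dimensions used in the experiments of Araújo and Gonçalves (2026). The bounds concern particular targets and say nothing against mixed kernels on other data. The activations in Proposition 4.2 are tailored to the target, a freedom that the shallow models also have. It remains open whether a fixed deep architecture with standard activations achieves such a separation against all shallow limits.

## A Technical details and proofs

### A.1 Proof of Theorem 3.1

Polynomials are dense in $L^2$ of any compactly supported probability measure on the line. Hence each ridge function in $L^2(\mu)$ is a limit of polynomial ridge functions with the same direction. We may therefore assume that the $N$ ridge functions are smooth.

**Step 1 (choice of a window).** There is a smooth complex function $\varphi$, compactly supported in the interior of $J$, such that
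$$\Big(\int g\varphi\Big)\Big(\int g\varphi''\Big)\ne\Big(\int g\varphi'\Big)^2.\tag{4}$$
Otherwise $\int g\varphi=0$ would imply $\int g\varphi'=0$, so the second linear functional would be a multiple of the first. This means that $g'=\tau g$ in the sense of distributions, and hence $g=Ce^{\tau x}$, which is excluded.

Multiply $\varphi$ by a small positive constant so that
$$D:=|\varphi|^2+2|\varphi'|^2+|\varphi''|^2\le1 .$$

**Step 2 (an isometry).** Let $\omega=(S,\mathbf m,\mathbf z)$, where $S\subseteq\{1,\dots,I\}$, $\mathbf m\in\mathbb Z^S$ and $\mathbf z\in J^{S^c}$. For $F\in L^2(\mu)$, define a matrix with rows and columns indexed by $\alpha,\beta\in\{0,1\}^S$:
$$M_F(\omega)_{\alpha\beta}=\int_{J^S}F(\mathbf x_S,\mathbf z)\prod_{j\in S}\varphi^{(\alpha_j+\beta_j)}(x_j)\,e^{-2\pi\mathrm im_jx_j}\,d\mathbf x_S .$$
Let $\nu$ be counting measure in $S$ and $\mathbf m$, times $\prod_{j\notin S}(1-D(z_j))\,d\mathbf z$.

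For $F,F'\in L^2(\mu)$, Parseval's identity applied to each entry gives
$$\sum_{\mathbf m}\langle M_F,M_{F'}\rangle_{\rm HS}=\int_{J^S}(F\overline{F'})(\mathbf x_S,\mathbf z)\prod_{j\in S}D(x_j)\,d\mathbf x_S .$$
Since $\sum_S\prod_{j\in S}D(x_j)\prod_{j\notin S}(1-D(x_j))=1$, it follows that
$$\langle F,F'\rangle=\int\langle M_F,M_{F'}\rangle_{\rm HS}\,d\nu.\tag{5}$$

**Step 3 (ridge functions have low rank).** Let $F=h(\mathbf u^\top\mathbf x)$ with $h$ smooth, and fix $\omega$. Put $\varphi_m(x)=\varphi(x)e^{-2\pi\mathrm imx}$, so that
$$\varphi^{(k)}(x)e^{-2\pi\mathrm imx}=(\partial+2\pi\mathrm im)^k\varphi_m(x).$$
Integrate by parts. There are no boundary terms, and $\partial_j$ acts on $F$ as $u_j$ times differentiation of $h$. Therefore
$$M_F(\omega)_{\alpha\beta}=\Lambda(P_\alpha P_\beta),\qquad P_\alpha(\lambda)=\prod_{j\in S}(2\pi\mathrm im_j-u_j\lambda)^{\alpha_j},$$
where $\Lambda$ is the linear functional on univariate polynomials defined by
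$$\Lambda(\lambda^k)=\int_{J^S}h^{(k)}\big(\mathbf u^\top(\mathbf x_S,\mathbf z)\big)\prod_{j\in S}\varphi_{m_j}(x_j)\,d\mathbf x_S .$$
Row $\alpha$ depends linearly on $P_\alpha$, which has degree at most $I$. So the rank is at most $I+1$. For a sum of $N$ ridge functions it is at most $N(I+1)$.

**Step 4 (the product has small operator norm).** Define $2\times2$ matrices by
$$B(m)_{\alpha\beta}=\int_Jg\,\varphi^{(\alpha+\beta)}e^{-2\pi\mathrm imx}\,dx,\qquad\alpha,\beta\in\{0,1\}.$$
Then $M_G(\omega)=\prod_{j\notin S}g(z_j)\bigotimes_{j\in S}B(m_j)$. The operator norm is multiplicative on Kronecker products, so
$$\int\|M_G\|_{\rm op}^2\,d\nu=q^I,\qquad q:=\sum_{m\in\mathbb Z}\|B(m)\|_{\rm op}^2+\int_J|g|^2(1-D).$$
Parseval's identity gives $\sum_m\|B(m)\|_{\rm HS}^2=\int_J|g|^2D$. Hence $q=1-\sum_ms_2(B(m))^2$, where $s_2$ is the smaller singular value. By (4), $B(0)$ is invertible, and thus $0<q<1$.

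**Step 5 (conclusion).** A matrix $M$ of rank at most $R$ satisfies $|\langle M,M'\rangle_{\rm HS}|\le\sqrt R\,\|M\|_{\rm HS}\|M'\|_{\rm op}$. By (5) and the Cauchy–Schwarz inequality,
$$|\langle F,G\rangle|\le\sqrt{N(I+1)}\int\|M_F\|_{\rm HS}\|M_G\|_{\rm op}\,d\nu\le\sqrt{N(I+1)}\,\|F\|\,q^{I/2}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

We use the following form of the Richter–Tchakaloff theorem (see Bayer and Teichmann, 2006). The mean of an integrable random vector in $\mathbb R^d$ is a convex combination of at most $d+1$ of its values, which may be taken on any prescribed event of probability one.

**Step 1 (the mean and the residual).** Put
$$\boldsymbol\alpha=\widetilde{\mathbf K}^{-1}\mathbf y,\qquad W=\sum_p\alpha_p\gamma(\mathbf x_p).$$
Then $\hat f=\mathbb E[W\gamma]$ and $\mathbb EW^2=\boldsymbol\alpha^\top\mathbf K\boldsymbol\alpha\le Q$. Also put
$$\mathbf w(\mathbf x)=\widetilde{\mathbf K}^{-1}\mathbf k(\mathbf x),\qquad\rho(\mathbf x)=\gamma(\mathbf x)-\sum_pw_p(\mathbf x)\gamma(\mathbf x_p).$$
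By Definition 2.1, each $w_p$ belongs to $L^2(\mu)$, and so do $\gamma$ and $\rho$ almost surely. Expanding the square gives $\mathbb E\rho(\mathbf x)^2=v(\mathbf x)-\sigma_\epsilon^2\|\mathbf w(\mathbf x)\|^2$. Therefore $\mathbb E\|\rho\|^2\le\bar v$.

**Step 2 (reduction to $n+3$ neurons).** The random vector
$$\big(W\gamma(\mathbf x_1),\dots,W\gamma(\mathbf x_n),\;W\langle\gamma,f\rangle,\;|W|\,\|\rho\|\big)\in\mathbb R^{n+2}$$
is integrable by Cauchy–Schwarz. Choose a convex combination $\mathbb E'$ of at most $n+3$ outcomes, all with $\gamma\in L^2(\mu)$, that reproduces its mean.

The function $F=\mathbb E'[W\gamma]$ is a sum of at most $n+3$ ridge functions, and $\langle F,f\rangle=\langle\hat f,f\rangle$. Matching the first $n$ coordinates gives $F-\hat f=\mathbb E'[W\rho]-\mathbb E[W\rho]$. Matching the last coordinate then gives
$$\|F-\hat f\|\le2\,\mathbb E\big[|W|\,\|\rho\|\big]\le2\sqrt{Q\bar v}.$$

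**Step 3 (the two bounds).** Since $F$ is real, $|\langle F,f\rangle|\le|\langle F,G\rangle|$. Theorem 3.1 yields
$$|\langle\hat f,f\rangle|\le\varepsilon\big(\|\hat f\|+2\sqrt{Q\bar v}\big).$$
Expand $\|\hat f-f\|^2$ and use $\|\hat f\|^2-2\varepsilon\|\hat f\|\ge-\varepsilon^2$ to obtain (2). Add $\bar v$ and use $\bar v-4\varepsilon\sqrt{Q\bar v}\ge-4Q\varepsilon^2$ to obtain (3). $\blacksquare$

**Nyström predictors.** Let $T$ be any set of $r$ anchors in $J^I$ with $\mathbf K_{TT}$ invertible. The projected-process predictor replaces $\widetilde{\mathbf K}$ by $\mathbf K_{XT}\mathbf K_{TT}^{-1}\mathbf K_{TX}+\sigma_\epsilon^2\mathrm{Id}$, where $X$ denotes the design. Define $\boldsymbol\alpha$ and $Q$ with this matrix.

The predictive mean is $\mathbb E[W\gamma]$ with $W=\gamma(T)^\top\mathbf K_{TT}^{-1}\mathbf K_{TX}\boldsymbol\alpha$, and again $\mathbb EW^2\le Q$. The predictive variance is at least $\mathbb E\rho(\mathbf x)^2$, where $\rho(\mathbf x)=\gamma(\mathbf x)-\mathbf K_{\mathbf xT}\mathbf K_{TT}^{-1}\gamma(T)$. Steps 2 and 3, applied at the anchors, give (2) and (3) with $r$ in place of $n$ in $\varepsilon$.

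### A.3 Proof of Corollary 3.3

Put $\lambda=1/\sigma_\epsilon^2$. Hold fixed the ratios $\sigma_b^2/\sigma_\epsilon^2$ and $\sigma_v^2/\sigma_\epsilon^2$, together with the other ingredients of (1). Then $Q=\lambda Q_0$, with $Q_0$ independent of $\lambda$. Along this ray, the posterior density of the three variances is proportional to
$$\lambda^{n/2+A+3}\exp\{-\lambda(Q_0/2+B)\},$$
where $B>0$ comes from the scale parameters of the priors.

In case (a), stationarity gives $\lambda(Q_0/2+B)=n/2+A+3$. Hence $Q\le n+2A+6$.

In case (b), the change of variables to $\lambda$ and the two ratios has Jacobian $\lambda^{-4}$. The conditional posterior of $\lambda$ is therefore a gamma law with shape $n/2+A$ and rate $Q_0/2+B$. So the posterior mean of $Q$ is at most $n+2A$.

Substitute these bounds in (3), after averaging (3) over the posterior in case (b). $\blacksquare$

### A.4 Proof of Theorem 3.4

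**Step 0 (geometry of the design).** Put $r_0^2=4I/51$, $\bar{\mathbf x}=\mathbf x/r_0$ and $t(\mathbf x)=\|\bar{\mathbf x}\|^2-1$. The mean of $t$ under $\mu$ is $1/16$. Call the design *regular* if
$$t_p:=t(\mathbf x_p)\in[0,1/8]\quad\text{for all }p,\qquad|\bar{\mathbf x}_p^\top\bar{\mathbf x}_{p'}|\le1/8\quad\text{for all }p\ne p'.$$
Define
$$\Omega=\{\mathbf x\in J^I:\ t(\mathbf x)\in[0,1/8],\ |\bar{\mathbf x}^\top\bar{\mathbf x}_p|\le1/8\text{ for all }p\}.$$
By Hoeffding's inequality, there is an absolute $c_1>0$ such that the design is regular with probability at least $1-2n^2e^{-c_1I}$, and
$$\varepsilon_0:=\mu(\Omega^c)\le2(n+1)e^{-c_1I}.$$
Fix a regular design and an integer $\ell\ge1$ with $n\le2^\ell$. The rest of the argument is deterministic.

**Step 1 (Hermite expansion).** Let $\mathcal H$ be the $L^2$ space of $\zeta$, and regard $\mathbf h(z)=h_\zeta(r_0z)$ as an $\mathcal H$-valued function. It is square integrable under $\mathcal N(0,1+t)$ for $t\in[0,1/8]$, because $K$ is finite on the diagonal. With $U\sim\mathcal N(0,1)$, define
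$$a_k(t)=\frac{\mathbb E[\mathbf h(\sqrt{1+t}\,U)\,\mathrm{He}_k(U)]}{\sqrt{k!}},\qquad b_k(t)=(1+t)^{-k/2}a_k(t),\qquad d_k=a_k(0).$$
For inputs with $t,t'\in[0,1/8]$, Mehler's formula gives
$$K(\mathbf x,\mathbf x')=\sum_{k\ge0}\langle b_k(t),b_k(t')\rangle_{\mathcal H}\,(\bar{\mathbf x}^\top\bar{\mathbf x}')^k.\tag{6}$$
We also have
$$b_k(t)=\sum_{j\ge0}\kappa_{kj}\,t^j\,d_{k+2j},\qquad\kappa_{kj}=\frac{\sqrt{(k+2j)!}}{\sqrt{k!}\;j!\,2^j}.\tag{7}$$

To check (7), take $\mathbf h(z)=e^{\lambda z-\lambda^2/2}$, for which $b_k(t)=\lambda^ke^{t\lambda^2/2}/\sqrt{k!}$. Comparing powers of $\lambda$ proves (7) for Hermite polynomials. It extends by continuity, since for $0\le t<1$ the density ratio of $\mathcal N(0,1+t)$ to $\mathcal N(0,1)$, times any polynomial, is square integrable under $\mathcal N(0,1)$.

Finally, $\kappa_{kj}^2=\binom{k+2j}{k}\binom{2j}{j}4^{-j}\le2^{k+2j}$, so
$$\kappa_{kj}\,t^j\le2^{k/2}4^{-j}\qquad(0\le t\le1/8).\tag{8}$$

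**Step 2 (the implicit nugget).** Let $s^2=\sum_{k\ge\ell}\|d_k\|^2$, and let $\mathbf K_k\succeq0$ be the Gram matrix of the $k$th term of (6).

For $k\ge\ell$, consider the matrix of $k$th powers of the cosines between the inputs. It has unit diagonal, and its off-diagonal absolute row sums are at most $n8^{-\ell}\le1/2$. It therefore dominates $\frac12\mathrm{Id}$, and the Schur product theorem gives
$$\mathbf K_k\succeq\tfrac12\operatorname{diag}\big(\|a_k(t_p)\|^2\big)\qquad(k\ge\ell).\tag{9}$$

The sum $\sum_{k\ge\ell}\|a_k(t)\|^2$ is the squared distance, under $\mathcal N(0,1+t)$, from $\mathbf h$ to the $\mathcal H$-valued polynomials of degree below $\ell$. The density of $\mathcal N(0,1+t)$ is everywhere at least half that of $\mathcal N(0,1)$, so this sum is at least $s^2/2$. Hence $\mathbf K\succeq(s^2/4)\mathrm{Id}$.

With $\boldsymbol\alpha=\widetilde{\mathbf K}^{-1}\mathbf y$ and $E=\boldsymbol\alpha^\top\mathbf K\boldsymbol\alpha\le Q$, we conclude that
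$$s\sqrt E\le2\|\mathbf y\|.\tag{10}$$

**Step 3 (polynomial approximation).** Define the $\mathcal H$-valued polynomials
$$T_k(\mathbf x)=\sum_p\alpha_p\,b_k(t_p)\,(\bar{\mathbf x}^\top\bar{\mathbf x}_p)^k.$$
The tensor $\sum_p\alpha_pb_k(t_p)\otimes\bar{\mathbf x}_p^{\otimes k}$ has squared norm $\boldsymbol\alpha^\top\mathbf K_k\boldsymbol\alpha\le E$. Hence $\|T_k(\mathbf x)\|\le2^{k/2}\sqrt E$ on $\Omega$. For $k\ge\ell$, (9) and Cauchy–Schwarz give the better bound $\|T_k(\mathbf x)\|\le8^{-k}\sqrt{2nE}$ on $\Omega$.

By (6) and (7), for $\mathbf x\in\Omega$,
$$\hat f(\mathbf x)=\sum_{k,j\ge0}\kappa_{kj}\,t(\mathbf x)^j\,\langle d_{k+2j},T_k(\mathbf x)\rangle_{\mathcal H}.$$
Let $P$ be the sum of the terms with $k<\ell$ and $j<\ell$. It is a polynomial of degree at most $3\ell$. In every other term $\|d_{k+2j}\|\le s$. By (8), (10) and $n\le2^\ell$, on $\Omega$ we have
$$|\hat f-P|\le s\sqrt E\Big(\sum_{k<\ell}2^k\sum_{j\ge\ell}4^{-j}+\tfrac43\sqrt{2n}\sum_{k\ge\ell}(\sqrt2/8)^k\Big)\le6\cdot2^{-\ell}\|\mathbf y\|.\tag{11}$$

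**Step 4 (polynomials miss the target on $\Omega$).** The polynomials of degree at most $3\ell$ form a space of dimension $\binom{I+3\ell}{3\ell}$ that is spanned by ridge functions. Theorem 3.1 gives
$$|\langle P,f_\star\rangle|\le\varepsilon_1\|P\|,\qquad\varepsilon_1^2=\binom{I+3\ell}{3\ell}(I+1)q^I.$$

By Carbery and Wright (2001), there is an absolute constant $C_0\ge1$ such that every polynomial of degree at most $d$ satisfies $\|P\|_{L^4}\le C_0^d\|P\|_{L^2}$ under the uniform law on a convex body. Hölder's inequality then gives $\|P1_{\Omega^c}\|\le C_0^{3\ell}\varepsilon_0^{1/4}\|P\|$.

Take $\ell=\lfloor c_2I\rfloor$. Choose the absolute constant $c_2>0$ so small that $n^2e^{-c_1I}$, $\varepsilon_1$ and $C_0^{3\ell}\varepsilon_0^{1/4}$ are exponentially small in $I$, uniformly over $n\le2^\ell$. For large $I$ we then have $\|P1_\Omega\|^2\ge\frac12\|P\|^2$. Since $|f_\star|\le1$,
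$$\|(f_\star-P)1_\Omega\|^2\ge\|f_\star\|^2-\varepsilon_0-2(\varepsilon_1+\sqrt{\varepsilon_0})\|P\|+\tfrac12\|P\|^2\ge\|f_\star\|^2-\varepsilon_2,$$
where $\varepsilon_2=\varepsilon_0+2(\varepsilon_1+\sqrt{\varepsilon_0})^2$ is exponentially small.

Together with (11), the triangle inequality and $\|f_\star\|\le1$, this gives
$$\|\hat f-f_\star\|^2\ge\|f_\star\|^2-\varepsilon_2-12\cdot2^{-\ell}\|\mathbf y\|.$$
The theorem follows for small $c$ and large $I_0$. $\blacksquare$

### A.5 Proofs of Propositions 4.1 and 4.2

**Step 0 (a common estimate).** Suppose that $K(\mathbf x,\mathbf x')=\mathbb E[\gamma(\mathbf x)\gamma(\mathbf x')]$ for a random function $\gamma$, not necessarily a ridge function, with $\mathbb E\gamma=f_\star$. The posterior variance satisfies
$$v(\mathbf x)=\min_{\mathbf w\in\mathbb R^n}\Big\{\mathbb E\Big(\gamma(\mathbf x)-\sum_pw_p\gamma(\mathbf x_p)\Big)^2+\sigma^2\|\mathbf w\|^2\Big\},\tag{12}$$
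and the minimizer gives $\hat f(\mathbf x)=\mathbf w^\top\mathbf y$.

Put $\mathbf f=(f_\star(\mathbf x_p))_p$. Averaged over the noise, the squared error at $\mathbf x$ is $(f_\star(\mathbf x)-\mathbf w^\top\mathbf f)^2+\sigma^2\|\mathbf w\|^2$. This is at most $v(\mathbf x)$ by Jensen's inequality, so
$$\mathbb E\,\mathrm{MESE}\le2\,\mathbb E\bar v.\tag{13}$$
Moreover $\widetilde{\mathbf K}\succeq\mathbf f\mathbf f^\top+\sigma^2\mathrm{Id}$. Given the design, the mean of $Q$ is therefore $\mathbf f^\top\widetilde{\mathbf K}^{-1}\mathbf f+\sigma^2\operatorname{tr}\widetilde{\mathbf K}^{-1}\le1+n$.

**Step 1 (Proposition 4.1(a)).** We have $h(z)=\operatorname{Re}\cosh((1+\mathrm i)z)$, so
$$\mathbb E\gamma(\mathbf x)=\operatorname{Re}e^{(1+\mathrm i)^2\|\mathbf x\|^2/2}=f_\star(\mathbf x).$$
Since $\gamma(\mathbf 0)=1$, it follows that $K(\mathbf x,\mathbf 0)=f_\star(\mathbf x)$ and $K(\mathbf 0,\mathbf 0)=f_\star(\mathbf 0)=1$. This proves (a).

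**Step 2 (Proposition 4.1(b)).** On the cube $\|\mathbf x\|^2\le I/4$, so $K(\mathbf x,\mathbf x)\le e^{2\|\mathbf x\|^2}\le e^{I/2}$.

The $k$th Taylor coefficient of $h$ has modulus at most $2^{k/2}/k!$, and a standard normal $U$ satisfies $\mathbb EU^{2k}\le2^kk!$. Hence the $k$th Taylor term of $\gamma(\mathbf x)$ has root mean square at most $\sqrt{I^k/k!}$, which is at most $2^{-k}$ for $k\ge11I$.

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most $11I$, with kernel $\Pi(\cdot,\cdot)$. Then
$$\mathbb E\|\gamma-\Pi\gamma\|^2\le4^{-11I},\qquad\int\Pi(\mathbf x,\mathbf x)\,d\mu=\binom{12I}{I}\le33^I.$$
Use $w_p=\Pi(\mathbf x,\mathbf x_p)/n$ in (12). For fixed $\gamma$, the function $\sum_pw_p\gamma(\mathbf x_p)$ has mean $\Pi\gamma$ over the design. Its integrated variance is at most $n^{-1}\int\Pi(\mathbf x,\mathbf x)\gamma(\mathbf x)^2d\mu$. Adding the noise term gives
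$$\mathbb E\bar v\le4^{-11I}+33^I(e^{I/2}+\sigma^2)/n,$$
and (13) proves (b).

**Step 3 (the network of Proposition 4.2).** Choose $\delta>0$ with $\cosh(\pi\delta/2)=1+\eta$. Let
$$\chi=\mathbb E|U|^{\mathrm i\delta}=\frac{2^{\mathrm i\delta/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+\mathrm i\delta}2\Big).$$
The reflection formula gives $|\chi|^{-2}=\cosh(\pi\delta/2)=1+\eta$. Set
$$\sigma_u^2=1/\delta,\qquad h_2(z)=\operatorname{Re}\big(|z|^{\mathrm i\delta}/\chi\big),\qquad h_2(0)=0.$$
Then $K_1(\mathbf x,\mathbf x)=e^{2\|\mathbf x\|^2/\delta}$, so $Z(\mathbf x)=e^{\|\mathbf x\|^2/\delta}U(\mathbf x)$ with $U(\mathbf x)$ standard normal. Consequently
$$\gamma(\mathbf x):=h_2(Z(\mathbf x))=\operatorname{Re}\big(e^{\mathrm i\|\mathbf x\|^2}|U(\mathbf x)|^{\mathrm i\delta}/\chi\big)$$
has mean $f_\star(\mathbf x)$ and variance at most $|\chi|^{-2}-1=\eta$.

**Step 4 (its predictive error).** For $I$ above an absolute constant, $\|f_\star\|^2\ge3/8$. By Hoeffding's inequality, $\|\mathbf f\|^2\ge n/4$ with probability at least $1-e^{-n/32}$.

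On this event, use $\mathbf w=f_\star(\mathbf x)\mathbf f/\|\mathbf f\|^2$ in (12). The residual has mean zero, $\|\mathbf w\|^2\le4/n$ and $\sum_p|w_p|\le2$. The standard deviation of the residual is thus at most $3\sqrt\eta$, and $v(\mathbf x)\le9\eta+4\sigma^2/n$.

Off this event, $\mathbf w=0$ gives $v(\mathbf x)\le1+\eta\le2$. Inequality (13) completes the proof. $\blacksquare$
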